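\documentclass[aps,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed ADMM Is an Optimal Lifting of Gradient Descent\\ for Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a class of quadratic objectives, Fran\c ca and Bento showed that
distributed ADMM is a lifting of Gradient Descent, in the sense used for Markov
chains, and conjectured that it is faster by a square root. We prove that ADMM
in fact retraces the entire path of Gradient Descent, at quadratic speed. This
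holds for every smooth convex objective, factor graph and starting point, with
no strong convexity or growth condition. With a preset sequence of penalties,
$O(\sqrt{N/\eps})$ iterations follow the gradient flow for the duration of
$N\ge\eps^{-2}$ gradient steps, with relative error $\eps$. A similar speedup
holds for nonsmooth objectives, with a constant penalty. We also prove that no
deterministic algorithm based on gradients and proximal maps does better. The
upper and lower bounds agree in both the time horizon and the accuracy, up to a
constant factor in the smooth case and a logarithmic factor in the nonsmooth
case.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A \emph{lifting} of a Markov chain replaces each state by several copies. If the
copy is redrawn from equilibrium before every step, one recovers the original
chain. If it is kept, it acts as a memory, and the mixing time can drop from
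$\HH$ to about $\sqrt{\HH}$. Chen, Lov\'asz and Pak \cite{CLP} showed that this
square root is essentially the largest possible gain.

Fran\c ca and Bento \cite{FB} found the same structure in distributed
optimization. For the objective $\frac12\sum_{(i,j)}q_{ij}(z_i-z_j)^2$ on a
graph, Gradient Descent (GD) and the Alternating Direction Method of Multipliers
(ADMM) are linear iterations, and matrices associated to them satisfy the
lifting relation. This led to the conjecture that, after tuning, their
convergence times obey
\begin{equation}\label{eq:conj}
\HH_A\le C\sqrt{\HH_G}
\end{equation}
on every graph. For $q_{ij}=1$ the conjecture was proved in \cite{FB2} by
computing the spectrum of ADMM. For other convex objectives, \cite{FB} expects
the picture to persist near a minimum at which the objective resembles such a
quadratic.

Here we consider a general factor graph, with variable nodes $i\in\V$ and
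function nodes $a\in\F$, and the problem
\begin{equation}\label{eq:problem}
\min_z\Big\{F(z)=\sum_{a\in\F}f_a(z_a)+\sum_{i\in\V}g_i(z_i)\Big\}.
\end{equation}
Each $z_i$ is a vector of finite dimension, and $z_a$ lists the variables
adjacent to $a$. The $f_a$ are finite convex functions. The $g_i$ are proper
closed convex functions, such as constraints, and may be zero. The path of GD
in continuous time is the \emph{gradient flow}
\begin{equation}\label{eq:flow}
\dot\xi(s)\in-\partial F(\xi(s)),\qquad \xi(0)=z^0 .
\end{equation}
If the $f_a$ are smooth, with overall constant $L$, then GD with step-size $1/L$
takes $N=Ls$ steps to cover a time $s$.

For problem \eqref{eq:problem} there is no transition matrix, and there need not
be a linear rate or even a minimizer. We show that the lifting survives as a
statement about trajectories. With a preset sequence of penalties, and for
$g_i=0$, the iterates $z^t$ of ADMM satisfy
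\begin{equation}\label{eq:informal}
\|z^t-\xi(s_t)\|\le 6\eps\,\|\xi(s_t)-z^0\|
\qquad\text{whenever } s_t\ge 1/L,
\end{equation}
where the times $s_t$ grow like $\eps t^2/L$. Thus ADMM visits the same points
as GD, in the same order, and the relative error does not accumulate. In
particular, a bound of the form \eqref{eq:conj} holds for each smooth convex
objective and each starting point separately. The penalties depend on $L$ and
$\eps$, but not on a spectral gap or a condition number.

We also prove the analogue of the limitation in \cite{CLP}.
Table~\ref{tab:summary} gives the cost of computing $\xi(s)$ with error
$\eps\|\xi(s)-z^0\|$. No deterministic method that accesses the $f_a$ through
gradients and proximal maps improves on ADMM, except possibly by the logarithm
in the second row.

\begin{table}[h]
\caption{\label{tab:summary}
Iterations needed to follow the flow up to time $s$. In the first row
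$N=Ls\ge(40/\eps)^2$. In the second row $K=Gs/\|\xi(s)-z^0\|\ge50$.}
\begin{ruledtabular}
\begin{tabular}{lccc}
Objective & GD & ADMM & Lower bound\\
\hline
$L$-smooth & $N$ & $O\big(\sqrt{N/\eps}\big)$ & $\Omega\big(\sqrt{N/\eps}\big)$\\
$G$-Lipschitz & $O(K^2\eps^{-2})$ &
$O\big(K\eps^{-3/2}\log^{3/4}(K/\eps)\big)$ & $\Omega\big(K\eps^{-3/2}\big)$
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lifting}
states the lifting theorems, Section~\ref{sec:limits} states the lower bounds,
and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the
Appendix.

\section{Related Work and the Open Problem}
\label{sec:related}

Most results on ADMM bound its distance to optimality over a class of problems.
Under strong convexity and smoothness, its tuned rate depends on the square root
of the condition number \cite{LM,Nishihara,GB}; see \cite{BR} for recent
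refinements. Without strong convexity there are sublinear bounds
\cite{DY,LiuHu}, and step-sizes that vary in time give $O(1/t^2)$ bounds for
related splitting methods when one term is regular enough \cite{CP,DY3}. Our
condition on how fast the penalty may change is of the kind used there. Such
results compare the worst case of ADMM with the worst case of GD. They do not
compare the two methods on a given instance, and they do not describe the path.
The comparisons in \cite{FB2,FB3} hold for each graph, but rely on linearity.

Douglas and Rachford \cite{DR} designed their method, which is equivalent to
ADMM, as a perturbation of the implicit Euler scheme for the heat equation. We
use that point of view. Convergence to the flow as the step tends to zero is
known for nonlinear problems \cite{LM,FRV}, and there are error estimates on
bounded time intervals under regularity assumptions on the solution \cite{HH}.
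A square root speedup concerns the opposite regime, where the step is about
$\sqrt N$ times larger than that of GD. For the implicit Euler scheme itself,
sharp estimates for convex flows are due to Rulla \cite{Rulla} and to Nochetto,
Savar\'e and Verdi \cite{NSV}, and we use the argument of \cite{NSV}. One could
combine that scheme with an accelerated inner solver, at the price of a second
loop and a logarithmic factor. ADMM needs neither.

For quadratic objectives, Chebyshev polynomials reproduce $N$ steps of GD with
$O(\sqrt{N\log(1/\eps)})$ gradients \cite{SV}. The same fact underlies the
quantum fast-forwarding of Markov chains \cite{AS}. Our results are a nonlinear
counterpart, and they show that the logarithmic dependence on $\eps$ cannot be
kept.

Lower bounds for \emph{minimization} use a resisting oracle \cite{NY} and a
chain of variables whose links alternate between two functions \cite{ArS,WS}. We
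borrow both ideas. Our construction has about $1/\eps$ chains, and its new
feature is that a proximal query can advance only three of them.

To our knowledge, it was not known whether ADMM follows the gradient flow at an
accelerated pace for nonlinear problems, nor what the best possible pace is.

\section{ADMM as a Nonlinear Lifting of Gradient Descent}
\label{sec:lifting}

As in \cite{FB}, we place a copy $x_{ai}$ of $z_i$ on every edge $(a,i)$ of the
factor graph. Let $S$ be the copying map, $(Sz)_{ai}=z_i$. With
$f(x)=\sum_a f_a(x_a)$ and $g(z)=\sum_i g_i(z_i)$ we have $F(z)=f(Sz)+g(z)$.

Fix weights $w_{ai}>0$ with $\sum_a w_{ai}=1$ for every $i$, and give the
extended space the inner product
\begin{equation}
\ip{x}{x'}=\sum_{(a,i)}w_{ai}\,x_{ai}^\top x'_{ai}.
\end{equation}
Then $S$ is an isometry, and its adjoint $(S^*x)_i=\sum_a w_{ai}x_{ai}$
collapses the copies. Gradients, subgradients and Lipschitz constants of $f$
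refer to this inner product. We call the problem \emph{$L$-smooth} if $\nabla f$
is $L$-Lipschitz. If each $f_a$ has an $L_a$-Lipschitz gradient in the usual
sense, one can take
\begin{equation}\label{eq:weights}
w_{ai}=\frac{L_a}{\sum_{b\sim i}L_b},\qquad L=\max_i\sum_{a\sim i}L_a,
\end{equation}
where $a\sim i$ denotes adjacency.

Given steps $h_t>0$, distributed ADMM is the iteration
\begin{equation}\label{eq:admm}
\begin{aligned}
x^t&=\argmin_x\Big\{f(x)+\tfrac{1}{2h_t}\|x-Sz^{t-1}+h_tv^{t-1}\|^2\Big\},\\
z^t&=\argmin_z\Big\{g(z)+\tfrac{1}{2h_t}\|x^t-Sz+h_tv^{t-1}\|^2\Big\},\\
v^t&=v^{t-1}+(x^t-Sz^t)/h_t .
\end{aligned}
\end{equation}
The three updates separate over function nodes, variable nodes and edges,
respectively. For $g=0$ and a constant step $h$, this is the algorithm of
\cite{FB} with relaxation $\gamma=1$, penalties $\rho_{ai}=w_{ai}/h$ and scaled
multiplier $hv$.

We write $s_t=h_1+\dots+h_t$ and $s_0=0$. We assume that $\partial F(z^0)$ is
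nonempty, and denote by $d^0$ its element of least norm. The flow
\eqref{eq:flow} then has a unique Lipschitz solution \cite{Brezis}. As usual,
$\prox_{h\phi}(y)$ is the minimizer of $\phi(x)+\|x-y\|^2/(2h)$.

The multiplier $v$ plays the role of the memory of a lifted chain. Resetting it
gives back the base algorithm.

\begin{lemma}[Collapse]\label{th:collapse}
If $f$ is differentiable and $v^{t-1}=-\nabla f(Sz^{t-1})$, then
\[
z^t=\prox_{h_tg}\big(z^{t-1}-h_t\nabla(f\circ S)(z^{t-1})\big).
\]
For $g=0$ this is one step of GD with step-size $h_t$.
\end{lemma}

With such resets, steps much larger than $1/L$ are unstable. When the memory is
kept, the steps can be far larger and the iterates still follow the flow.

\begin{theorem}[Lifting of Trajectories]\label{th:lifting}
Let the problem be $L$-smooth, let $\tau>0$ and $0\le\eps\le1/2$, and suppose
that
\begin{align}
h_t(1+Lh_t)&\le\tau+\eps s_{t-1} &&\text{for } t\ge1,\label{eq:size}\\
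h_t^2-h_{t-1}^2&\le\frac{h_t^2}{1+Lh_t} &&\text{for } t\ge2.\label{eq:growth}
\end{align}
Start ADMM from $z^0$ and $v^0=-\nabla f(Sz^0)$. Then, for every $t$,
\begin{equation}\label{eq:main}
\|z^t-\xi(s_t)\|\le2\tau\|d^0\|+2\eps\,\|\xi(s_t)-z^0\| .
\end{equation}
\end{theorem}

The largest steps allowed by \eqref{eq:size}, with $\tau=\eps\alpha$, are the
positive solutions of
\begin{equation}\label{eq:schedule}
h_t(1+Lh_t)=\eps\,(\alpha+s_{t-1}).
\end{equation}
For large $t$ the corresponding penalties decrease like $1/t$.

\begin{theorem}[Quadratic Speed]\label{th:speed}
Let $0<\eps\le1/2$ and $\alpha>0$. The steps \eqref{eq:schedule} satisfy
\eqref{eq:growth}, and
\begin{equation}\label{eq:count}
t\le3\sqrt{\frac{Ls_t}{\eps}}+\frac{3}{2\eps}\ln\Big(1+\frac{s_t}{\alpha}\Big).
\end{equation}
If moreover $g=0$ and $\alpha=1/L$, then the iterates of
Theorem~\ref{th:lifting} satisfy \eqref{eq:informal}. In this case, for any $s$
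with $N=Ls\ge\eps^{-2}$, at most $7\sqrt{N/\eps}$ iterations, the last one
possibly shortened, give a point within $6\eps\|\xi(s)-z^0\|$ of $\xi(s)$.
\end{theorem}

We now return to discrete time and to \eqref{eq:conj}. Let $g=0$, and let
$z_G^{k+1}=z_G^k-\alpha\nabla F(z_G^k)$. Suppose that $F$ has a nonempty set of
minimizers $Z^\star$, and let $R=\dist(z_G^0,Z^\star)>0$. The \emph{convergence
time} $\HH(\eps)$ of a method, from this starting point, is the number of
iterations after which it stays within $\eps R$ of $Z^\star$.

The first steps of GD can differ from the flow by a constant fraction of $R$. We
therefore let ADMM copy them, through the resets of Lemma~\ref{th:collapse}, and
count them in $\HH_A$.

\begin{theorem}[Square Root Speedup]\label{th:sqrt}
Let the problem be $L$-smooth with $g=0$, and let $0<\alpha\le1/L$ and
$0<\eps\le1/2$. Take $k_0=2\lceil1/\eps\rceil$ steps of GD, then run ADMM with
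steps \eqref{eq:schedule} from $z^0=z_G^{k_0}$ and $v^0=-\nabla f(Sz^0)$. For
every $t$,
\begin{equation}\label{eq:discrete}
\|z^t-z_G^{k_t}\|\le7\eps R,
\qquad\text{where } k_t=k_0+\lceil s_t/\alpha\rceil\ge(\eps t/4)^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:sqrt}
\HH_A(8\eps)\le\frac{8}{\eps}\sqrt{\HH_G(\eps)} .
\end{equation}
\end{theorem}

For a fixed tolerance, \eqref{eq:sqrt} has the form \eqref{eq:conj} with a
universal constant. It differs from the original conjecture in that the
penalties vary in time, the two tolerances differ by a constant factor, and GD
has step-size at most $1/L$. In exchange, it holds for every smooth convex
objective and every starting point, without tuning to the instance.

ADMM is often applied to nonsmooth terms, such as $|z_i-z_j|$. The damping of
the multiplier used to prove Theorem~\ref{th:lifting} is then absent, but ADMM
still follows the flow.

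\begin{theorem}[Nonsmooth Objectives]\label{th:nonsmooth}
Let $f$ be $G$-Lipschitz and $g=0$. Run ADMM with a constant step $h$ and
$v^0=0$. For every $t\ge1$ and every $R\ge\max\{\|\xi(th)-z^0\|,\,hG\}$,
\begin{equation}\label{eq:nonsmooth}
\|z^t-\xi(th)\|\le10\sqrt{1+\lceil\log_2t\rceil}\;(hG)^{2/3}R^{1/3}.
\end{equation}
\end{theorem}

To reach time $s$, take $h=s/t$, and let $R=\|\xi(s)-z^0\|$ and $K=Gs/R$. For
$t\ge K$, the relative error in \eqref{eq:nonsmooth} is of order $(K/t)^{2/3}$,
up to the logarithm. The corresponding estimate for subgradient steps is
$\sqrt2\,K/\sqrt t$; see \eqref{eq:explicit} below. This gives the upper bounds
in the second row of Table~\ref{tab:summary}. At fixed accuracy, the gain is
again a square root.

We give three illustrations.

\paragraph*{\bf Quadratic Objectives.}
For the objective of \cite{FB}, with any weights $q_{ij}>0$, the flow is the
evolution of a continuous-time random walk. Formula \eqref{eq:weights} gives
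$L=2\max_i\sum_jq_{ij}$, which is at most twice the largest eigenvalue of the
Laplacian. Hence $1/L$ is within a factor of four of the largest stable
step-size of GD. Theorem~\ref{th:lifting} shows that ADMM reproduces the
transient distributions of the walk, as well as its limit.

\paragraph*{\bf Constant Penalty.}
A constant step satisfies \eqref{eq:growth}, and also \eqref{eq:size} with
$\eps=0$. Thus
\begin{equation}
\sup_t\|z^t-\xi(th)\|\le2h(1+Lh)\|d^0\| .
\end{equation}
Suppose that GD is already moving slowly, say $\|d^0\|\le LR/N$ for some length
$R$ and some $N\ge1/\eps$. With $h=\sqrt{\eps N}/L$, each iteration of ADMM
replaces $\sqrt{\eps N}$ gradient steps, and the error never exceeds $4\eps R$.

\paragraph*{\bf Choice of the Solution.}
When there are many minimizers, convergence rates do not say which one is found.
By \eqref{eq:informal}, every limit point of ADMM is within relative distance
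$6\eps$ of the minimizer chosen by the flow. The flow may also escape to
infinity along a limiting direction, as in logistic regression with separable
data \cite{Soudry}. The direction of $z^t$ is then eventually within $O(\eps)$
of it.

\section{Limits of Lifting}
\label{sec:limits}

One may ask whether over-relaxation, momentum or a larger memory can do better.
We show that they cannot, already for one variable node and two function nodes.
Let $F=f_1+f_2$, with weights $1/2$ and $z^0=0$. By rescaling $F$, we may take
$s=1$.

In one \emph{query}, an algorithm chooses $a\in\{1,2\}$, a point $y$ and a step
$h>0$. It asks for $f_a(y)$, or for the subgradient of least norm of $f_a$ at
$y$, or for $\prox_{hf_a}(y)$. Its memory and its computations between queries
are unrestricted, and the dimension is not bounded in advance. An iteration of
ADMM costs two queries.

\begin{theorem}[Optimality]\label{th:lower}
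There is a universal constant $c>0$ such that the following holds for every
$0<\eps\le1/10$ and every deterministic algorithm.
\begin{enumerate}
\item[(a)] If $N\ge(40/\eps)^2$ and the algorithm makes at most
$c\sqrt{N/\eps}$ queries, there is an $L$-smooth instance with $L=N$ on which
its output $\hat z$ satisfies $\|\hat z-\xi(1)\|>\eps\|\xi(1)\|$.
\item[(b)] If $K\ge50$ and the algorithm makes at most $cK\eps^{-3/2}$ queries,
there is an instance with the same property in which $f$ is $G$-Lipschitz and
$G\le K\|\xi(1)\|$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:speed}, applied with $\eps/6$, and Theorem~\ref{th:lower}(a)
show that the query complexity in the smooth case is $\Theta(\sqrt{N/\eps})$ in
this range of parameters. Theorem~\ref{th:nonsmooth} matches
Theorem~\ref{th:lower}(b) up to the factor $\log^{3/4}(K/\eps)$.

In the hard instance one coordinate acts as a clock. As it advances, it pushes
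about $1/\eps$ hidden chains of coordinates, one after the other. Each chain
moves very little, but together they account for a fraction of order $\eps$ of
the displacement. An algorithm must uncover them almost one coordinate at a
time.

\section{Conclusion}
\label{sec:conclusion}

The relation between ADMM and GD found in \cite{FB} does not depend on
linearity, nor on being close to a minimum. On smooth or Lipschitz convex
problems, the collapsed iterates of ADMM follow the gradient flow, and the number
of iterations is roughly the square root of the number used by GD. As for Markov
chains, this is the largest possible gain, and here the dependence on the
accuracy is determined as well.

Three questions remain. We do not know whether the logarithm in
Theorem~\ref{th:nonsmooth} can be removed. Theorem~\ref{th:lower} covers
deterministic algorithms only. Finally, we have not determined the complexity of
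the smooth case when $N$ is much smaller than $\eps^{-2}$.

\appendix

\section{Proof of Main Results}
\label{sec:proofs}

We compare both ADMM and the flow with the implicit Euler method. The first two
subsections prepare this comparison.

\subsection{The Implicit Method}

Let $p^0=z^0$ and, for $k\ge1$,
\begin{equation}
p^k=\prox_{h_kF}(p^{k-1}),\qquad
d^k=\frac{p^{k-1}-p^k}{h_k},\qquad
\Delta_k=\|d^{k-1}\|^2-\|d^k\|^2 .
\end{equation}
Then $d^k\in\partial F(p^k)$ for all $k\ge0$, and
\begin{equation}\label{eq:Delta}
\Delta_k=\|d^{k-1}-d^k\|^2+\frac{2}{h_k}\ip{d^{k-1}-d^k}{p^{k-1}-p^k}\ge0
\end{equation}
by monotonicity of $\partial F$. Hence $\|d^k\|$ is nonincreasing. The first
estimate below is from \cite{NSV}; we include its short proof.

\begin{lemma}\label{th:implicit}
For every $t\ge1$,
\begin{gather}
\|p^t-\xi(s_t)\|^2\le\frac12\sum_{k=1}^th_k^2\Delta_k,\label{eq:euler}\\
\sum_{k=1}^t(s_k^2-s_{k-1}^2)\|d^k\|^2\le\|p^t-z^0\|^2 .\label{eq:budget}
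\end{gather}
\end{lemma}

\begin{proof}
For $s\in[s_{k-1},s_k]$ let $p(s)=p^k+(s_k-s)d^k$, which interpolates between
$p^{k-1}$ and $p^k$. We use $d^k\in\partial F(p^k)$ and
$-\dot\xi\in\partial F(\xi)$, then convexity of $F$, and then
$d^{k-1}\in\partial F(p^{k-1})$. For almost every $s$ this gives
\begin{align*}
\tfrac12\tfrac{d}{ds}\|p-\xi\|^2
&=\ip{d^k}{\xi-p^k}-(s_k-s)\|d^k\|^2+\ip{-\dot\xi}{p-\xi}\\
&\le F(p)-F(p^k)-(s_k-s)\|d^k\|^2\\
&\le(s_k-s)\Big(\frac{F(p^{k-1})-F(p^k)}{h_k}-\|d^k\|^2\Big)\\
&\le(s_k-s)\big(\ip{d^{k-1}}{d^k}-\|d^k\|^2\big)\le\tfrac12(s_k-s)\Delta_k .
\end{align*}
Integration gives \eqref{eq:euler}.

Next, $F(p^{j-1})-F(p^j)\ge h_j\|d^j\|^2$ for every $j\ge1$. For $k\le t$ we
therefore have
$\ip{d^k}{p^k-p^t}\ge F(p^k)-F(p^t)\ge\sum_{j=k+1}^th_j\|d^j\|^2$, and so
\[
\|p^{k-1}-p^t\|^2-\|p^k-p^t\|^2
\ge h_k^2\|d^k\|^2+2h_k\sum_{j=k+1}^th_j\|d^j\|^2 .
\]
Sum over $k$. The coefficient of $\|d^j\|^2$ is
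$h_j^2+2s_{j-1}h_j=s_j^2-s_{j-1}^2$, which gives \eqref{eq:budget}.
\end{proof}

\subsection{One Step of ADMM}

Define $u^t=(Sz^{t-1}-x^t)/h_t-v^{t-1}$. The optimality conditions of
\eqref{eq:admm} give, for $t\ge1$,
\begin{equation}\label{eq:opt}
\begin{aligned}
u^t&\in\partial f(x^t), &\qquad S^*v^t&\in\partial g(z^t),\\
Sz^t&=Sz^{t-1}-h_t(u^t+v^t), &\qquad x^t&=Sz^t+h_t(v^t-v^{t-1}).
\end{aligned}
\end{equation}
Since $f$ is finite, $\partial F(p)=S^*\partial f(Sp)+\partial g(p)$. For each
$k\ge0$ choose $\bar u^k\in\partial f(Sp^k)$ with
$d^k-S^*\bar u^k\in\partial g(p^k)$, and set $\bar v^k=Sd^k-\bar u^k$. Because
$S^*S=I$,
\begin{equation}\label{eq:ref}
\bar u^k\in\partial f(Sp^k),\qquad S^*\bar v^k\in\partial g(p^k),\qquad
\bar u^k+\bar v^k=Sd^k .
\end{equation}

\begin{lemma}\label{th:onestep}
Let $t,k\ge1$ with $h_t=h_k=h$. Then
\begin{equation}\label{eq:onestep}
\|z^t-p^k\|^2+h^2\|v^t-\bar v^k\|^2
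\le\|z^{t-1}-p^{k-1}\|^2+\theta h^2\|v^{t-1}-\bar v^k\|^2
\end{equation}
with $\theta=1$. If the problem is $L$-smooth, this holds with
$\theta=Lh/(2+Lh)$.
\end{lemma}

\begin{proof}
Let $e=S(z^t-p^k)$, $e_-=S(z^{t-1}-p^{k-1})$, $\hat u=u^t-\bar u^k$,
$\hat v=v^t-\bar v^k$ and $\hat v_-=v^{t-1}-\bar v^k$. By \eqref{eq:opt} and
\eqref{eq:ref},
\[
e_-=e+h(\hat u+\hat v),\qquad e=x^t-Sp^k-h(\hat v-\hat v_-).
\]
Square the first identity, and use the second in the term $\ip{\hat u}{e}$:
\[
\|e_-\|^2+h^2\|\hat v_-\|^2
=\|e\|^2+h^2\|\hat v\|^2+h^2\|\hat u+\hat v_-\|^2
+2h\ip{\hat u}{x^t-Sp^k}+2h\ip{\hat v}{e}.
\]
The last two terms are nonnegative, by monotonicity of $\partial f$ and
$\partial g$. This proves the case $\theta=1$. In the smooth case $\nabla f$ is
cocoercive, so $\ip{\hat u}{x^t-Sp^k}\ge\|\hat u\|^2/L$. Minimizing over
$\hat u$, we find
\[
h^2\|\hat u+\hat v_-\|^2+\frac{2h}{L}\|\hat u\|^2
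\ge\frac{2h^2}{2+Lh}\|\hat v_-\|^2,
\]
which gives the stated value of $\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{th:collapse}}

The point $x^t=Sz^{t-1}$ satisfies the optimality condition of the first update
in \eqref{eq:admm}. Since $S$ is an isometry, the second update is
$z^t=\prox_{h_tg}(S^*(x^t+h_tv^{t-1}))$. The claim follows from
$\nabla(f\circ S)(z)=S^*\nabla f(Sz)$.

\subsection{Proof of Theorem~\ref{th:lifting}}

We first bound the motion of the reference multiplier. By \eqref{eq:ref},
cocoercivity of $\nabla f$ and monotonicity of $\partial g$,
\[
\ip{d^{k-1}-d^k}{p^{k-1}-p^k}\ge\|\bar u^k-\bar u^{k-1}\|^2/L .
\]
Thus \eqref{eq:Delta} gives
$\Delta_k\ge\|d^k-d^{k-1}\|^2+\frac{2}{Lh_k}\|\bar u^k-\bar u^{k-1}\|^2$. Since
$\bar v^k=Sd^k-\bar u^k$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:drift}
\|\bar v^k-\bar v^{k-1}\|^2\le(1+Lh_k/2)\,\Delta_k .
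\end{equation}

Let $b^k=v^k-\bar v^k$. By Young's inequality,
\[
\|v^{k-1}-\bar v^k\|^2
\le\frac{2+Lh_k}{1+Lh_k}\|b^{k-1}\|^2+(2+Lh_k)\|\bar v^k-\bar v^{k-1}\|^2 .
\]
Insert this and \eqref{eq:drift} into \eqref{eq:onestep}, with $t=k$:
\begin{equation}\label{eq:recursion}
\begin{split}
\|z^k-p^k\|^2+h_k^2\|b^k\|^2
\le{}&\|z^{k-1}-p^{k-1}\|^2+\frac{Lh_k^3}{1+Lh_k}\|b^{k-1}\|^2\\
&+Lh_k^3(1+Lh_k/2)\Delta_k .
\end{split}
\end{equation}
Condition \eqref{eq:growth} says that $Lh_k^3/(1+Lh_k)\le h_{k-1}^2$ for
$k\ge2$, so \eqref{eq:recursion} telescopes. Also $b^0=-Sd^0$. Hence
\[
\|z^t-p^t\|^2\le Lh_1^3\|d^0\|^2+\sum_{k=1}^tLh_k^3(1+Lh_k/2)\Delta_k .
\]
Write $\tau_k=h_k(1+Lh_k)$ and $E^2=\sum_{k\le t}\tau_k^2\Delta_k$. Combining the
last bound with \eqref{eq:euler}, and using $2Lh_1^3\le\tau_1^2\le\tau^2$, we get
\begin{equation}\label{eq:E}
\|z^t-\xi(s_t)\|^2\le2\|z^t-p^t\|^2+2\|p^t-\xi(s_t)\|^2\le\tau^2\|d^0\|^2+E^2 .
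\end{equation}

It remains to bound $E$. We have $\sum_k\Delta_k\le\|d^0\|^2$. Summation by parts
and \eqref{eq:budget} give
\[
\sum_{k=1}^ts_{k-1}^2\Delta_k\le\sum_{k=1}^{t-1}(s_k^2-s_{k-1}^2)\|d^k\|^2
\le\|p^t-z^0\|^2 .
\]
By \eqref{eq:size} and Minkowski's inequality,
$E\le\tau\|d^0\|+\eps\|p^t-z^0\|$. By \eqref{eq:euler} and $h_k\le\tau_k$, we
have $\|p^t-z^0\|\le\|\xi(s_t)-z^0\|+E/\sqrt2$. With
$X=\tau\|d^0\|+\eps\|\xi(s_t)-z^0\|$, these two inequalities give
$E\le X/(1-\eps/\sqrt2)\le1.6X$. The right side of \eqref{eq:E} is therefore at
most $4X^2$, which proves \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{th:speed}}

Now $\tau_t=\eps(\alpha+s_{t-1})$, so
\[
\eps h_t=\tau_{t+1}-\tau_t=(h_{t+1}-h_t)(1+Lh_t+Lh_{t+1}).
\]
Hence $0\le h_{t+1}-h_t\le\eps h_{t+1}/(1+Lh_{t+1})$. Multiplying by
$h_{t+1}+h_t\le2h_{t+1}$ gives \eqref{eq:growth}.

Let $\Psi(y)=\ln y+2\sqrt{Ly}$. Since $(Lh_t)^2\le L\tau_t$,
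\[
h_t\Psi'(\tau_t)=\frac{1+\sqrt{L\tau_t}}{1+Lh_t}\ge1 .
\]
Moreover $\tau_{t+1}\le\frac32\tau_t$, so $\Psi'\ge\frac23\Psi'(\tau_t)$ on
$[\tau_t,\tau_{t+1}]$. Thus $\Psi(\tau_{t+1})-\Psi(\tau_t)\ge2\eps/3$. Summing,
\[
\tfrac23\eps t\le\Psi(\tau_{t+1})-\Psi(\tau_1)
\le\ln(1+s_t/\alpha)+2\sqrt{L\eps s_t},
\]
which is \eqref{eq:count}.

Let $g=0$, so that $\nabla F$ is $L$-Lipschitz. For any sequence of steps,
\eqref{eq:budget} and the monotonicity of $\|d^k\|$ give
$s_t\|d^t\|\le\|p^t-z^0\|$. Hence
$\|d^0\|\le\|d^t\|+L\|p^t-z^0\|\le(L+1/s_t)\|p^t-z^0\|$. Apply this with $t$
equal steps of total length $s$, and let $t\to\infty$. By \eqref{eq:euler},
\[
\|d^0\|\le(L+1/s)\|\xi(s)-z^0\| .
\]
For $\tau=\eps/L$ and $s_t\ge1/L$, the bound \eqref{eq:main} thus implies
\eqref{eq:informal}.

Shortening the last step preserves \eqref{eq:size} and \eqref{eq:growth},
because $h(1+Lh)$ and $Lh^3/(1+Lh)$ increase with $h$. By \eqref{eq:count}, time
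$s$ is reached within $1+3\sqrt{N/\eps}+\frac{3}{2\eps}\ln(1+N)$ iterations. For
$N\ge\eps^{-2}\ge4$ we have $\ln(1+N)\le2N^{1/4}$ and $\eps^{-1/2}\le N^{1/4}$, so
this number is at most $7\sqrt{N/\eps}$.

\subsection{Proof of Theorem~\ref{th:sqrt}}

Write $\nabla_k=\nabla F(z_G^k)$. Since $\alpha\le1/L$, the standard inequality
for smooth convex functions \cite{Nesterov} gives
\begin{equation}\label{eq:descent}
F(z_G^k)-F(z_G^{k+1})
\ge\alpha\ip{\nabla_{k+1}}{\nabla_k}+\tfrac{\alpha}{2}\|\nabla_k-\nabla_{k+1}\|^2
=\tfrac{\alpha}{2}\big(\|\nabla_k\|^2+\|\nabla_{k+1}\|^2\big).
\end{equation}
Let $B_k(y)=F(y)-F(z_G^k)-\ip{\nabla_k}{y-z_G^k}\ge0$. By \eqref{eq:descent},
\begin{equation}\label{eq:bregman}
B_k(z_G^{k+1})\le\tfrac{\alpha}{2}\big(\|\nabla_k\|^2-\|\nabla_{k+1}\|^2\big).
\end{equation}
In particular $\|\nabla_k\|$ is nonincreasing. With $n=\lceil1/\eps\rceil$, the
classical bound $F(z_G^n)-\min F\le R^2/(2\alpha n)$ and \eqref{eq:descent} give
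$n\alpha\|\nabla_{2n}\|^2\le R^2/(2\alpha n)$. As $d^0=\nabla_{2n}$, we obtain
\begin{equation}\label{eq:warm}
\alpha\|d^0\|\le\eps R .
\end{equation}

Let $\xi$ be the flow from $z^0=z_G^{k_0}$, and let $y(s)$ be the piecewise
linear curve that passes through $z_G^k$ at time $(k-k_0)\alpha$. On the segment
that starts at $z_G^k$,
\begin{equation}\label{eq:explicit}
\tfrac12\tfrac{d}{ds}\|y-\xi\|^2
\le\ip{\nabla_k}{\xi-y}+F(y)-F(\xi)\le B_k(y).
\end{equation}
The function $B_k$ is convex and vanishes at $z_G^k$. Hence $\|y-\xi\|^2$ grows
by at most $\alpha B_k(z_G^{k+1})$ along this segment. By \eqref{eq:bregman} and
\eqref{eq:warm}, $\|y(s)-\xi(s)\|\le\alpha\|d^0\|\le\eps R$ for all $s$. We also
have $\|y(s_t)-z_G^{k_t}\|\le\alpha\|d^0\|\le\eps R$.

Neither GD nor the flow increases the distance to any minimizer, so
$\|\xi(s)-z^0\|\le2R$. Theorem~\ref{th:lifting} with $\tau=\eps\alpha$ then gives
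$\|z^t-\xi(s_t)\|\le2\eps^2R+4\eps R\le5\eps R$. The three errors add up to at
most $7\eps R$.

Finally, $Ls_t\le s_t/\alpha\le k_t$ and $\ln(1+k_t)\le\sqrt{k_t}$. Thus
\eqref{eq:count} gives $t\le4\sqrt{k_t}/\eps$, which completes
\eqref{eq:discrete}. It follows that
$\HH_A(8\eps)\le k_0+\lceil4\sqrt{\HH_G(\eps)}/\eps\rceil$. Since $k_0\le3/\eps$
and $\HH_G(\eps)\ge1$, this implies \eqref{eq:sqrt}.

We note that \eqref{eq:explicit} also holds for subgradient steps on a
$G$-Lipschitz function, where $B_k(y)\le2G\|y-z_G^k\|$. After $t$ steps of size
$s/t$ it gives the error bound $\sqrt2\,Gs/\sqrt t$ quoted in
Section~\ref{sec:lifting}.

\subsection{Proof of Theorem~\ref{th:nonsmooth}}

Since $g=0$, the vector $v^k$ is orthogonal to the range of $S$ for $k\ge1$,
while $u^k+v^k$ lies in that range. Hence $v^k=-(I-SS^*)u^k$ and $\|v^k\|\le G$.
In the same way $\|\bar v^k\|\le G$ and $\|d^k\|\le G$. By \eqref{eq:euler},
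\begin{equation}\label{eq:eulerG}
\|p^t-\xi(th)\|\le hG .
\end{equation}

The reference multiplier $\bar v^k$ may now change by order $G$ at every step.
We smooth it by comparing ADMM with several time shifts of the reference at
once, in the spirit of the doubling of variables in \cite{Kuznetsov}. For an
integer $n\ge1$, let
\[
A_k^2=\frac1n\sum_{i=0}^{n-1}\|z^k-p^{k+i}\|^2,\qquad
\tilde v^k=\frac1n\sum_{i=0}^{n-1}\bar v^{k+i}.
\]
Then $\|\tilde v^k\|\le G$ and $\|\tilde v^{k+1}-\tilde v^k\|\le2G/n$. Averaging
\eqref{eq:onestep}, with $\theta=1$, over the pairs $(k,k+i)$ gives
\[
A_k^2-A_{k-1}^2\le h^2\big(\|v^{k-1}\|^2-\|v^k\|^2\big)
+2h^2\ip{v^k-v^{k-1}}{\tilde v^k}.
\]
For $t_0<t_1$, summation by parts gives
\[
\sum_{k=t_0+1}^{t_1}\ip{v^k-v^{k-1}}{\tilde v^k}
=\ip{v^{t_1}}{\tilde v^{t_1}}-\ip{v^{t_0}}{\tilde v^{t_0+1}}
-\sum_{k=t_0+1}^{t_1-1}\ip{v^k}{\tilde v^{k+1}-\tilde v^k}.
\]
Therefore
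\begin{equation}\label{eq:epoch}
A_{t_1}^2\le A_{t_0}^2+h^2G^2\Big(5+\frac{4(t_1-t_0)}{n}\Big).
\end{equation}

Let $\eta=(hG/R)^{2/3}\le1$ and $e_k=\|z^k-p^k\|$. For each $j\ge0$ with $2^j<t$,
apply \eqref{eq:epoch} with $t_0=2^j$, $t_1=\min\{2^{j+1},t\}$ and
$n=\lceil\eta2^j\rceil$. For $k\ge2^j$ and $i<n$ we have
$\|p^{k+i}-p^k\|\le\delta_j$, where $\delta_j=\eta\,2^jh\|d^{2^j}\|$. Hence
$|A_k-e_k|\le\delta_j$, and
\begin{equation}\label{eq:epoch2}
e_{t_1}\le\delta_j+\sqrt{(e_{t_0}+\delta_j)^2+9h^2G^2/\eta}.
\end{equation}
Also $e_1\le hG$, by \eqref{eq:onestep} and $v^0=0$. Let
$J=1+\lceil\log_2t\rceil$, so that there are $J-1$ values of $j$. We iterate
\eqref{eq:epoch2}, using $\sqrt{(x+y)^2+w^2}\le x+\sqrt{y^2+w^2}$ for $x\ge0$,
and obtain
\[
e_t\le2\sum_j\delta_j+3hG\sqrt{J/\eta}.
\]
The terms of \eqref{eq:budget} with $2^{j-1}<k\le2^j$ add up to at least
$\frac34(\delta_j/\eta)^2$. Thus
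$\sum_j\delta_j^2\le\frac43\eta^2\|p^t-z^0\|^2$. By Cauchy--Schwarz and
\eqref{eq:eulerG}, $2\sum_j\delta_j\le3\eta\sqrt J\,(R+hG)$.

Let $M=(hG)^{2/3}R^{1/3}$. Then $M=\eta R=hG/\sqrt\eta\ge hG$. We conclude that
$e_t\le9\sqrt J\,M$, and \eqref{eq:nonsmooth} follows from \eqref{eq:eulerG}.

\subsection{Proof of Theorem~\ref{th:lower}}

\paragraph*{\bf The Instance.}
Fix integers $m\ge1$ and $\ell\ge4\sqrt m$, and let $\mu=\sqrt{8\ell m}$. The
variables are a clock $r\in\mathbb R$ and $m$ chains
$x_j=(x_{j,1},\dots,x_{j,\ell})\in\mathbb R^\ell$, with the Euclidean norm.

Let $I_j=[j-1,j]$ and $\beta_j=4m-2j$. Let $P$ be the continuous function on
$[0,m]$ that has slope $-\beta_j$ on $I_j$ and satisfies $P(m)=0$. Let
$\Lambda_j$ be the affine function that agrees with $P$ on $I_j$. The slope of
$P$ increases by $2$ at each breakpoint, so
\begin{equation}\label{eq:gap}
P(r)\ge0,\qquad P(r)\ge\Lambda_j(r)+2\dist(r,I_j)\qquad\text{for } r\in[0,m].
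\end{equation}
The links of chain $j$ are the convex functions
\[
\psi_{j,1}=(r-j+1-\mu x_{j,1})_+,\qquad
\psi_{j,i}=\mu\,(x_{j,i-1}-x_{j,i})_+\quad(2\le i\le\ell).
\]
Let $\Pi_k$ set to zero all coordinates of a chain after the first $k$. For
$a\in\{1,2\}$, define
\begin{align}
C_j^a(r,x_j)&=\Lambda_j(r)+\sum_{i\equiv a\ (\mathrm{mod}\ 2)}\psi_{j,i},\\
D_j^a(r,x_j)&=\dist(r,I_j)-1+\max_{1\le k\le\ell}C_j^a(r,\Pi_kx_j),\\
\phi_a&=\max\big\{0,\ C_1^a,\dots,C_m^a,\ D_1^a,\dots,D_m^a\big\}.
\end{align}
The terms $C_j^a$ drive the flow. The terms $D_j^a$ hide chain $j$ when the clock
is far from $I_j$.

All these functions are convex. In each piece, the slope in $r$ is at most $4m$
in absolute value, only one chain appears, and each of its coordinates appears
in at most one link. Hence $\phi_a$ is Lipschitz with constant
\[
\sqrt{16m^2+\ell\mu^2}\le G_0:=5\ell\sqrt m .
\]

\paragraph*{\bf The Flow.}
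Consider the curve
\begin{equation}\label{eq:curve}
\mu x_{j,i}=\min\{1,(r-j+1)_+\}\quad\text{for all } j,i,\qquad 0\le r\le m .
\end{equation}
On this curve $\psi_{j,1}=(r-j)_+\le\dist(r,I_j)$, and all other links vanish.
Applying $\Pi_k$ creates at most one more nonzero link, of value at most $1$. By
\eqref{eq:gap}, all $C_j^a$ and $D_j^a$ are at most $P(r)$. If $r\in I_j$ then
$C_j^a=P(r)=\phi_a$. Every subgradient of $C_j^1+C_j^2$ at such a point is
therefore a subgradient of $\phi=\phi_1+\phi_2$.

While $r\in I_j$, let the clock move with speed
\[
\sigma_j=\frac{2\beta_j}{1+1/(8m)}\in[2m,8m].
\]
All links of chain $j$ are then at their kink. Give link $i$ the multiplier
$\lambda_i=(\ell-i+1)\sigma_j/\mu^2$, which lies in $[0,1]$, and let
$\lambda_{\ell+1}=0$. The negative of the resulting subgradient has components
\[
2\beta_j-\lambda_1=\sigma_j\quad\text{along } r,\qquad
\mu(\lambda_i-\lambda_{i+1})=\sigma_j/\mu\quad\text{along } x_{j,i},
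\]
and vanishes on the other chains. This is the velocity of \eqref{eq:curve}, so
the curve is the gradient flow $\zeta$ of $\phi$ from the origin. It reaches
$r=m$ by time $1/2$. There $\phi=0=\min\phi$, and the flow stops. Thus
\begin{equation}\label{eq:end}
\zeta(1)=(m,\,1/\mu,\dots,1/\mu),\qquad
\|\zeta(1)\|=\sqrt{m^2+1/8}\in[m,\,m+1/16].
\end{equation}

\paragraph*{\bf What a Query Reveals.}
For $1\le k\le\ell$, replacing $x_j$ by $\Pi_kx_j$ does not increase $\phi_a$
provided that
\begin{equation}\label{eq:trunc}
k\equiv a\pmod 2\qquad\text{or}\qquad\dist(r,I_j)\ge1 .
\end{equation}
Indeed, $D_j^a$ never increases, because $\Pi_{k'}\Pi_k=\Pi_{\min\{k,k'\}}$. In
the first case of \eqref{eq:trunc}, link $k+1$ does not occur in $C_j^a$, the
earlier links are unchanged, and the later ones become zero. In the second case,
the new value of $C_j^a$ is at most the old value of $D_j^a$.

Call a set of coordinates an \emph{initial set} if it consists of $r$ and the
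first $k_j\ge1$ coordinates of each chain $j$. Let $y$ be supported on an initial
set, and let $p=\prox_{h\phi_a}(y)$. If $k\ge k_j$ and \eqref{eq:trunc} holds at
$p$, then applying $\Pi_k$ to chain $j$ of $p$ increases neither $\phi_a$ nor the
distance to $y$. The proximal point is unique, so this operation leaves $p$
unchanged. At most three indices $j$ have $\dist(r,I_j)<1$ at $p$. For all other
$j$ we can take $k=k_j$. For these three, either $k_j=\ell$ or we can take $k$ to
be $k_j$ or $k_j+1$. Hence:
\begin{quote}
$(\ast)$ If $y$ is supported on an initial set, then $\prox_{h\phi_a}(y)$ is
supported on an initial set with at most three more coordinates.
\end{quote}
The same holds for the subgradient of least norm, which is the limit of
$(y-\prox_{h\phi_a}(y))/h$ as $h\to0$. It also holds for the gradient and the
proximal maps of the Moreau envelope
$\tilde\phi_a(y)=\min_p\{\phi_a(p)+\frac{\nu}{2}\|p-y\|^2\}$, since
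\begin{align*}
\nabla\tilde\phi_a(y)&=\nu\big(y-\prox_{\phi_a/\nu}(y)\big),\\
\prox_{h\tilde\phi_a}(y)&=y+\frac{h}{h+1/\nu}\big(\prox_{(h+1/\nu)\phi_a}(y)-y\big).
\end{align*}

\paragraph*{\bf The Resisting Oracle.}
Suppose that the algorithm makes $q\le m\ell/12$ queries. We give it the
functions $f_a(y)=\phi_a(U^\top y)$ in dimension $m\ell+q+2$, where $U$ has
$m\ell+1$ orthonormal columns. The flow is then $\xi=U\zeta$. Subgradients of
$f_a$ are the images under $U$ of those of $\phi_a$, and
\[
\prox_{hf_a}(y)=y+U\big(\prox_{h\phi_a}(U^\top y)-U^\top y\big).
\]

We choose the columns as the algorithm runs. At the start we fix those of $r$ and
of $x_{1,1},\dots,x_{m,1}$. Every later column is chosen orthogonal to the
columns already fixed and to all points queried so far. When $y$ is queried,
$U^\top y$ is therefore already determined, and it is supported on the initial
set of fixed columns. By $(\ast)$, the query can be answered after fixing at most
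three more columns. At the end we fix the remaining columns, orthogonal also to
the output $\hat z$. The dimension is large enough for these choices, and all
answers agree with the final $U$.

Since $\ell\ge4$, at most $m+3q\le m\ell/2$ chain columns were fixed before the
end. On the others, $\hat z$ has component $0$ and $U\zeta(1)$ has component
$1/\mu$. Hence
\begin{equation}\label{eq:miss}
\|\hat z-U\zeta(1)\|\ge\sqrt{\frac{m\ell}{2\mu^2}}=\frac14 .
\end{equation}
The same argument gives \eqref{eq:miss} for $f_a(y)=\tilde\phi_a(U^\top y)$.

\paragraph*{\bf Choice of Parameters.}
Let $m=\lfloor1/(10\eps)\rfloor$, so that $1/(20\eps)\le m\le1/(10\eps)$.

For part (b), take $\ell=\lfloor K\sqrt m/10\rfloor$. Then $\ell\ge4\sqrt m$,
because $K\ge50$. With weights $1/2$, the function $f$ is Lipschitz with
constant $G=2G_0\le Km\le K\|\xi(1)\|$. By \eqref{eq:end},
$\eps\|\xi(1)\|<1/4$. So \eqref{eq:miss} shows that $m\ell/12$ queries do not
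suffice, and $m\ell/12\ge Km^{3/2}/240\ge cK\eps^{-3/2}$ for a universal $c>0$.

For part (a), take $\ell=\lfloor\sqrt{N/m}/80\rfloor$. Then $\ell\ge4\sqrt m$,
because $\sqrt N\ge400m$. Use the envelopes with $\nu=N/2$, so that the problem
is $L$-smooth with $L=2\nu=N$. Let $\tilde\zeta$ be the flow of
$\tilde\phi=\tilde\phi_1+\tilde\phi_2$ from the origin. Since
$0\le\phi-\tilde\phi\le G_0^2/\nu$,
\[
\tfrac12\tfrac{d}{ds}\|\zeta-\tilde\zeta\|^2
\le\phi(\tilde\zeta)-\phi(\zeta)+\tilde\phi(\zeta)-\tilde\phi(\tilde\zeta)
\le G_0^2/\nu .
\]
Thus $\|\zeta(1)-\tilde\zeta(1)\|^2\le100\,\ell^2m/N\le1/64$. The flow of the
instance is $\xi=U\tilde\zeta$, and \eqref{eq:miss} and \eqref{eq:end} give
\[
\|\hat z-\xi(1)\|\ge\frac18>\frac{m+3/16}{10m}\ge\eps\|\xi(1)\| .
\]
Again $m\ell/12$ queries do not suffice, and now
$m\ell/12\ge\sqrt{Nm}/1920\ge c\sqrt{N/\eps}$. This completes the proof.

\end{document}
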